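# ON THE HORIZON OF PATTERN CLASSIFICATION FROM AN ERGODIC TRAINING SEQUENCE

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and Summary.

This paper deals with learning with a teacher from a dependent training sequence. Watanabe [12] posed the problem of classifying a late pattern of such a sequence as well as possible. He showed that a recursive kernel rule attains the Bayes error on an independent pattern, assuming that conditional densities given the distant past converge uniformly to the marginal density. Under that assumption a distant pattern of the sequence is as good as an independent one.

For a sequence that is only stationary and ergodic, two extreme cases are known. Morvai, Yakowitz and Algoet [8] showed that the *next* pattern can be classified asymptotically optimally. Nobel [9], following Adams and Nobel [1], showed that no rule is universally consistent for an *independent* pattern. Consistency can be recovered by tuning the rule to the process [11], and a related contrast between online and inductive learning is studied in [7].

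We ask what happens in between. A rule is trained on \(n\) labelled patterns and must classify the pattern at instant \(n+m_n\). Put

\[
\gamma=\limsup_{n\to\infty}\frac{m_n}{n+m_n}.
\]

Let \(\Delta\) be the infimum, over all randomized rules, of the worst-case limit superior of the excess over the Bayes error \(L^*\). The worst case is taken over all stationary ergodic two-category sequences with patterns in \(R^N\). We prove the following.

1. Some rule asymptotically attains the Bayes error for all these sequences **if and only if \(m_n=o(n)\)**.
2. The cost of looking further ahead is linear: \(\gamma/4\le\Delta\le3\gamma\).
3. If \(\gamma=1\), all continuous monotone guarantees can be described. For a continuous nondecreasing \(\psi:[0,\frac12]\to[0,1]\), some rule always has asymptotic error at most \(\psi(L^*)\) if and only if
\[
\psi(0)+\int_0^{1/2}\frac{\psi(L)}{(1-L)^2}\,dL\ \ge\ 1. \tag{1.1}
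\]
In particular, **\(\Delta=\frac12\log2\)** when \(\gamma=1\).
4. If \(\gamma>0\), no rule satisfies a bound \(C\cdot L^*\) of the Cover–Hart type [4], whatever the constant \(C\).

The negative results hold already for sequences having densities. The exact value of \(\Delta\) for \(0<\gamma<1\) is not determined here.

The sufficiency of \(m_n=o(n)\) is a simple application of prediction with delayed expert advice [6], [13]. To my knowledge the other statements are new. Several ingredients come from elsewhere. Hiding long-lasting false structure in the fine digits of the patterns is the idea behind [1] and [9]. Category arguments for ergodic measures go back to [10], and selecting the first acceptable hypothesis in a list goes back to [5]. The weights in (1.1) are those of the minimax pricing problem of Bergemann and Schlag [2].

Section 2 formulates the problem. Section 3 gives three learning algorithms and then the converse. Section 4 gives two examples, one of which determines how often a classifier has to be retrained.

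## § 2. The formulation of the problem and Assumptions.

A training sequence is a sequence \(Z_t=(X_t,\Theta_t)\), \(t\ge1\), of patterns \(X_t\in R^N\) and categories \(\Theta_t\in\{-1,+1\}\). Its law is denoted by \(P\).

**ASSUMPTION 1.** The sequence is strictly stationary.

**ASSUMPTION 2.** The sequence is ergodic.

**ASSUMPTION 3.** The patterns lie in \([0,1)^N\), and \((X_1,\dots,X_\ell)\) has a Lebesgue density for every \(\ell\).

Assumption 3 appears only in the converse, where it makes the statement stronger.

Fix positive integers \(m_1,m_2,\dots\), and put \(\gamma_n=m_n/(n+m_n)\) and \(\gamma=\limsup\gamma_n\). A *rule* is a sequence of measurable functions \(f_n(Z_1,\dots,Z_n;x)\) with values in \([-1,1]\). It assigns \(x\) to category \(+1\) with probability \((1+f_n)/2\). Its probability of misclassification at instant \(n+m_n\) is

\[
R_n(P)=\tfrac12\big(1-E[\Theta_{n+m_n}f_n(Z_1,\dots,Z_n;X_{n+m_n})]\big). \tag{2.1}
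\]

The Bayes error is \(L^*=L^*(P)=\inf_c\Pr(c(X_1)\ne\Theta_1)\), the infimum being over measurable \(c:R^N\to\{\pm1\}\). Dependence may allow \(R_n<L^*\), so our requirements are one-sided. A function \(\psi\) on \([0,\frac12]\) is *attainable* if some rule satisfies

\[
\limsup_{n\to\infty}R_n(P)\le\psi(L^*(P)) \tag{2.2}
\]

for every \(P\) satisfying Assumptions 1 and 2. With the supremum over the same laws, put

\[
\Delta=\inf_{\text{rules}}\ \sup_P\ \limsup_{n\to\infty}\,\{R_n(P)-L^*(P)\}. \tag{2.3}
\]

Let \(c_1,c_2,\dots\) enumerate the classifiers that equal \(+1\) exactly on a finite union of dyadic cubes. Put \(e(i)=\Pr(c_i(X_1)\ne\Theta_1)\). Then \(\inf_ie(i)=L^*\).

Call \(\theta\) *admissible* if \(\theta>L^*\) and \(\theta\ne e(i)\) for all \(i\). For such \(\theta\), let \(i(\theta)\) be the least \(i\) with \(e(i)<\theta\).

**REMARK.** Let Assumptions 1 and 2 hold and let \(\theta\) be admissible. Take a block of observations whose length tends to infinity with \(n\). Then, with probability tending to one, the least \(i\le n\) whose empirical error on the block is at most \(\theta\) equals \(i(\theta)\). This is the ergodic theorem applied to \(c_1,\dots,c_{i(\theta)}\).

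## § 3. Main results.

For a block length \(h\), put \(I_j=\{(j-1)h+1,\dots,jh\}\). Let \(e_j(i)\) be the fraction of \(t\in I_j\) with \(c_i(X_t)\ne\Theta_t\).

**LEMMA 1.** *Let \(h,w,d\) be positive integers with*

\[
(d-1)h\ge m_n,\qquad (w+d)h\le n+m_n. \tag{3.1}
\]

*For \(1\le s\le w\), let \(\iota_s\) be an index computed from \(Z_1,\dots,Z_{sh}\) and independent randomization. Let \((\pi_1,\dots,\pi_w)\) be a probability vector. Then there is an \(f_n\) such that, under Assumption 1,*

\[
R_n=\sum_{s=1}^w\pi_s\,E\,e_{s+d}(\iota_s). \tag{3.2}
\]

**PROOF.** Draw \(s\) from \(\pi\), draw \(t\) uniformly from \(I_{s+d}\), and put \(a=n+m_n-t\). By (3.1), \(a\ge0\) and \(a+sh\le n\). Compute \(\iota_s\) from \(Z_{a+1},\dots,Z_{a+sh}\), and apply \(c_{\iota_s}\) to \(X_{n+m_n}=X_{a+t}\). Stationarity gives (3.2). ∎

We use the following bound [3, Theorem 2.2]. Suppose that \(w\) experts incur arbitrary losses in \([0,1]\) during \(T\) rounds. In each round, draw an expert with probability proportional to \(\exp(-\sqrt{8\log w/T}\times\text{its past loss})\). The expected total loss then exceeds that of the best expert by at most \(\sqrt{(T/2)\log w}\).

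**LEARNING ALGORITHM 1.** In Lemma 1 take \(h=m_n\), \(d=2\), \(w=\lfloor n/m_n\rfloor-1\) and \(\pi_s=1/w\). Run the above procedure, with experts \(c_1,\dots,c_w\) and losses \(e_j(i)\), separately on the odd and on the even blocks among \(I_3,\dots,I_{w+2}\). Let \(\iota_s\) be its draw for \(I_{s+2}\).

**THEOREM 1.** *Under Assumption 1, if \(w\ge2\), Algorithm 1 satisfies*

\[
R_n\le\min_{i\le w}e(i)+\sqrt{(\log w)/w}. \tag{3.3}
\]

*Hence \(\limsup R_n\le L^*\) if \(m_n=o(n)\).*

**PROOF.** The draw for \(I_{s+2}\) uses only blocks up to \(I_s\). The two excess losses add up to at most \(\sqrt{w\log w}\). Since \(Ee_j(i)=e(i)\), Lemma 1 gives (3.3). ∎

When \(n/m_n\) stays bounded, (3.3) controls only a bounded number of classifiers. The next algorithm gives a bound relative to \(L^*\) itself.

**LEARNING ALGORITHM 2.** Fix \(w\). In Lemma 1 take

\[
h=\Big\lfloor\frac n{w+2}\Big\rfloor,\qquad d=\Big\lceil\frac{m_n}h\Big\rceil+1,\qquad \pi_s=\frac{2s}{w(w+1)} .
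\]

These satisfy (3.1). For \(\theta\ge0\), let \(A_j(\theta)\) be the least \(i\le n\) with \(e_j(i)\le\theta\), or \(\infty\) if there is none. Let \(D_s\) be the set of \(\theta\) for which \(A_1(\theta),\dots,A_s(\theta)\) do not share one finite value. Put \(\delta_s=2d/(s+1)\). Draw \(\theta\) uniformly from the initial portion of \([0,\infty)\setminus D_s\) having Lebesgue measure \(\delta_s\), and set \(\iota_s=A_1(\theta)\).

**THEOREM 2.** *Let \(\gamma<1\) and \(\varepsilon>0\). If \(w\) is large enough, depending only on \(\gamma\) and \(\varepsilon\), then under Assumptions 1 and 2 Algorithm 2 satisfies*

\[
\limsup R_n\le L^*+\frac{2\gamma}{1-\gamma}+\varepsilon .
\]

**PROOF.** The sets \(D_s\subset[0,1)\) increase with \(s\). Let \(M_s\) be the measure of \(D_s\), and condition on the data. The mean of \(\theta\) is at most \(M_s+\delta_s/2\). If \(\theta\notin D_{s+d}\), then \(A_{s+d}(\theta)=\iota_s\), so \(e_{s+d}(\iota_s)\le\theta\). Hence the conditional mean of \(e_{s+d}(\iota_s)\) is at most

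\[
M_s+\frac{\delta_s}2+\frac{M_{s+d}-M_s}{\delta_s}. \tag{3.4}
\]

We claim that

\[
\sum_{s=1}^w s\,\frac{M_{s+d}-M_s}{\delta_s}\le\sum_{s=1}^w s\,(M_{w+d}-M_s). \tag{3.5}
\]

Expand both sides in the nonnegative increments \(M_{i+1}-M_i\), \(1\le i<w+d\), and put \(i'=\min(i,w)\). The coefficient on the right is \(i'(i'+1)/2\). The coefficient on the left is a sum of at most \(d\) terms \(s(s+1)/(2d)\) with \(s\le i'\). This proves (3.5).

By Lemma 1, (3.4) and (3.5),

\[
R_n\le EM_{w+d}+\sum_s\pi_s\frac{\delta_s}2\le EM_{w+d}+\frac{2d}{w+1}.
\]

Since \(\limsup m_n/n=\gamma/(1-\gamma)\), we have \(\limsup d\le(w+2)\gamma/(1-\gamma)+2\). So the number of blocks is bounded, and their length tends to infinity. By the Remark in § 2, \(\Pr(\theta\in D_{w+d})\to0\) for every admissible \(\theta\). Dominated convergence gives \(\limsup EM_{w+d}\le L^*\). Taking \(w\) large completes the proof. ∎

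The third algorithm does not use the horizon.

**LEARNING ALGORITHM 3.** Let \(\psi:[0,\frac12]\to[0,1]\) be continuous and nondecreasing, and suppose that the left side \(\Lambda\) of (1.1) is at least \(1\). The atomless measure \(F(d\theta)=d\psi(\theta)/(1-\theta)\) on \([0,\frac12]\) has, by partial integration, total mass

\[
I=2\psi(\tfrac12)-\Lambda\le1 .
\]

With probability \(1-I\), classify by a fair coin. Otherwise draw \(\theta\) from \(F/I\) and use the first \(c_i\), \(i\le n\), whose empirical error on \(Z_1,\dots,Z_n\) is at most \(\theta\). Use \(c_1\) if there is none.

**THEOREM 3.** *For every sequence \(m_n\), Algorithm 3 satisfies (2.2) under Assumptions 1 and 2.*

**PROOF.** For admissible \(\theta\), the selected index equals \(i(\theta)\) with probability tending to one. The error at instant \(n+m_n\) therefore tends to \(e(i(\theta))<\theta\). For other \(\theta\) we bound the error by \(1\). Since \(F\) is atomless,

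\[
\begin{aligned}
\limsup R_n&\le\frac{1-I}2+I-\int_{L^*}^{1/2}(1-\theta)\,F(d\theta)\\
&=\frac{1+I}2-\psi(\tfrac12)+\psi(L^*)=\psi(L^*)+\frac{1-\Lambda}2\le\psi(L^*).\qquad∎
\end{aligned}
\]

We turn to the converse. It suffices to treat \(N=1\), since further coordinates can be taken independent and uniform, and absorbed into the randomization of the rule. We identify a pattern with its sequence of binary digits.

Let \(\mathcal S\) be the set of laws satisfying Assumptions 1 and 3. Write \(P_\ell\) for the law of \((Z_1,\dots,Z_\ell)\), and \(\|\cdot\|\) for the total variation distance (the supremum over events). Put

\[
\operatorname{dist}(P,Q)=\sum_{\ell\ge1}2^{-\ell}\|P_\ell-Q_\ell\| .
\]

This metric is jointly convex. It is complete, by the completeness of \(L^1\) and Kolmogorov's extension theorem. Each \(R_n\) is affine and continuous on \(\mathcal S\), and

\[
|L^*(P)-L^*(Q)|\le\|P_1-Q_1\|\le2\operatorname{dist}(P,Q). \tag{3.6}
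\]

Let \(\mathcal D\subset\mathcal S\) consist of the laws obtained from some \(P\in\mathcal S\) by the following two operations.

- For some integer \(a\), all digits beyond position \(a\) are replaced by independent fair bits. We call these digits *unused*.
- For some \(p>0\), the sequence is restarted from an independent copy, with probability \(p\) at each instant, independently.

The set \(\mathcal D\) is dense. Indeed, the first operation changes \(P_\ell\) arbitrarily little as \(a\to\infty\), by martingale convergence of densities, and the second changes it by at most \(\ell p\).

Under a law in \(\mathcal D\), the joint law of \((Z_t)_{t\le n}\) and \((Z_t)_{t\ge n+m}\) is within \((1-p)^m\) of the product of their laws. This is seen by conditioning on a restart between the two. In particular, these laws are ergodic.

**LEMMA 2.** *Let \(\psi\) be continuous and let \(\varepsilon>0\). Suppose that a rule satisfies (2.2) for all ergodic \(P\in\mathcal S\). Call \(P\in\mathcal S\) regular if there are a radius \(\eta>0\) and an integer \(n_0\) such that*

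\[
R_n(Q)\le\psi(L^*(Q))+\varepsilon\quad\text{for all }n\ge n_0\text{ and all }Q\in\mathcal S\text{ with }\operatorname{dist}(P,Q)<\eta. \tag{3.7}
\]

*Then the regular laws in \(\mathcal D\) are dense in \(\mathcal S\).*

Note that \(Q\) in (3.7) need not be ergodic, and that it may depend on \(n\).

**PROOF.** Let \(C\) range over the countably many events determined by finitely many digits and categories. Let \(V_T(P,C)\) be the variance of the average of \(T\) successive shifts of \(1_C\). It is continuous in \(P\). By the mean ergodic theorem and Jensen's inequality, \(P\) is ergodic if and only if \(\inf_TV_T(P,C)=0\) for every \(C\). So the ergodic laws form a \(G_\delta\) set, which is dense because it contains \(\mathcal D\).

The sets

\[
\mathcal F_j=\{Q:R_n(Q)\le\psi(L^*(Q))+\varepsilon\text{ for all }n\ge j\}
\]

are closed and cover the ergodic laws. Their boundaries are nowhere dense. By Baire's theorem, every ball contains an ergodic law lying on none of these boundaries, and hence in the interior of some \(\mathcal F_j\). The union of the interiors is thus open and dense. It consists of regular laws, and \(\mathcal D\) is dense in it. ∎

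Let \(B\) be a finite nonempty set of digit positions. A *key* is a function \(\chi:\{0,1\}^B\to\{\pm1\}\) taking both values equally often. A *random key* is uniformly distributed among the keys. To *write* a sign \(s\) in \(B\) is to replace the digits in \(B\) by a uniform element of \(\chi^{-1}(s)\), independently of all other choices.

**LEMMA 3.** *Write arbitrary signs \(s_1,\dots,s_\ell\) with one random key. The law of the \(\ell\) resulting words is within \(\ell^22^{-|B|}\) of that of \(\ell\) independent uniform words. For \(\ell=1\) it is exactly uniform.*

**PROOF.** Both laws are invariant under permutations of \(\{0,1\}^B\). They therefore agree conditionally on the words being distinct. Under either law, a repetition has probability at most \(\binom\ell2\,2\cdot2^{-|B|}\). ∎

Next let \(0\le\rho_0<\rho_1<\dots<\rho_K=1\). Define a Markov chain of signs by

\[
S_0=1,\qquad E[S_{k+1}\mid S_k]=(\rho_k/\rho_{k+1})S_k,
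\]

and put \(\Theta=S_K\). Then \(E[\Theta\mid S_0,\dots,S_k]=\rho_kS_k\). So the first \(k\) signs predict \(\Theta\) with Bayes error \(L_k=(1-\rho_k)/2\). For \(g:\{\pm1\}^K\to[-1,1]\) and \(0\le k\le K\), put

\[
r_k(g)=\tfrac12\big(1-E[\Theta\,g(S_1,\dots,S_k,-\Theta,\dots,-\Theta)]\big). \tag{3.8}
\]

This is the error of \(g\) when the first \(k\) signs are honest and all the others point to the wrong category.

**LEMMA 4.** *With \(a_k=\rho_k/(1+\rho_k)\), every \(g\) satisfies*

\[
\sum_{k=0}^{K-1}(a_{k+1}-a_k)\,r_k(g)+\tfrac12r_K(g)\ \ge\ \tfrac12-a_0. \tag{3.9}
\]

**PROOF.** Put

\[
\begin{aligned}
U_k&=E[S_k\,g(S_1,\dots,S_k,S_k,\dots,S_k)],\\
U'_k&=E[-S_k\,g(S_1,\dots,S_k,-S_k,\dots,-S_k)].
\end{aligned}
\]

Let \(k<K\), \(\rho=\rho_k\) and \(\rho'=\rho_{k+1}\). Conditioning on the first \(k\) signs gives

\[
U_{k+1}=\frac{\rho'+\rho}{2\rho'}U_k+\frac{\rho'-\rho}{2\rho'}U'_k,\qquad
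1-2r_k=-\frac{1-\rho}2U_k-\frac{1+\rho}2U'_k .
\]

Since \(a_{k+1}-a_k=(\rho'-\rho)/\{(1+\rho)(1+\rho')\}\), comparison of coefficients yields

\[
(a_{k+1}-a_k)(1-2r_k)=a_kU_k-a_{k+1}U_{k+1}.
\]

Also \(\frac12(1-2r_K)=a_KU_K\). These identities add up to \(a_0U_0\le a_0\). The weights in (3.9) add up to \(1-a_0\), and (3.9) follows. ∎

**THEOREM 4.** *Let \(\gamma>0\), and let \(\psi:[0,\frac12]\to R\) be continuous. Suppose that some rule satisfies (2.2) for every law satisfying Assumptions 1, 2 and 3. Then, for every \(0<b\le\frac12\),*

\[
\gamma\,\psi(0)+\int_0^b\frac{\psi(L)}{(1-L)^2}\,dL\ \ge\ \frac{\gamma\,b}{1-b}. \tag{3.10}
\]

**PROOF.** We construct \(K+1\) kinds of sequences which can present the same training data. In the \(k\)-th kind, the first \(k\) signs keep their meaning for ever, while the others reverse it before the test instant. A tree of digit positions prevents the training data from revealing \(k\).

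Fix \(K\ge1\), an even integer \(J\), and \(\varepsilon>0\). Choose the \(\rho_k\) so that \(L_k=b(1-k/K)\). Put \(\omega=\max\{|\psi(L)-\psi(L')|:|L-L'|\le2\varepsilon\}\).

*Step 1. A tree of regular laws.* The nodes of the tree are the words of length at most \(K\) over \(\{1,\dots,J\}\). Let \(H\) be their number. Order them lexicographically, with each word preceding its extensions. The *path* of a node consists of its nonempty prefixes, including the node itself.

We go through the nodes in increasing order. Each node \(v\) other than the root receives a set \(B_v\) of digit positions, with key \(\chi_v\). For each choice of the keys on the path of \(v\), we select a regular law \(P_v^\chi\in\mathcal D\), together with its radius and its \(n_0\). Only finitely many laws are selected at each node. On reaching \(v\), put

\[
\tau_v=\frac1{4H}\min\{\varepsilon,\ \text{the radii of all laws selected at earlier nodes}\}.
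\]

At the root, consider the independent sequence with \(X_t\) uniform and independent of \(\Theta_t\), and with \(E\Theta_t=\rho_0\). By Lemma 2, select a regular law in \(\mathcal D\) within \(\tau_{\rm root}\) of it.

Now let \(v\) have parent \(u\), of length \(k\). Choose \(B_v\) beyond all earlier sets, among the digits unused by every law selected so far, with \(6\cdot2^{-|B_v|}\le\tau_v\). Take a sequence with law \(P_u^\chi\), and do the following independently at each instant \(t\).

- Read the sign \(s\) obtained by applying \(\chi_u\) to the digits of \(X_t\) in \(B_u\). If \(u\) is the root, put \(s=1\).
- Draw \(s'\) from the conditional law of \(S_{k+1}\) given \(S_k=s\) and \(\Theta=\Theta_t\).
- Write \(s'\) in \(B_v\).

Select for \(P_v^\chi\) a regular law in \(\mathcal D\) within \(\tau_v\) of the resulting law.

Finally, let \(\lambda\) be a leaf. Obtain \(Q_\lambda^\chi\) from \(P_\lambda^\chi\) by writing \(\Theta_t\) in \(B_v\), for every node \(v>\lambda\) and every instant \(t\). This law does not depend on the keys of nodes which precede \(\lambda\) and lie off its path. Nothing so far depends on \(n\). Whenever keys are averaged below, they are independent random keys.

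*Step 2. Two properties.* Given the keys, a *\(\lambda\)-pattern with signs \((s_1,\dots,s_K)\)* is obtained from a uniform pattern by writing \(s_k\) at the \(k\)-th node of the path of \(\lambda\), for each \(k\), and writing \(s_K\) at all nodes after \(\lambda\).

(a) *The law of \(Z_1\) under \(Q_\lambda^\chi\) is within \(\varepsilon\) of that of \((X,\Theta)\), where \(X\) is a \(\lambda\)-pattern with signs \((S_1,\dots,S_K)\). If \(u\) has length \(k\), then \(|L^*(P_u^\chi)-L_k|\le\varepsilon\).*

Without the passages to regular laws, both statements would be exact. Each passage changes the law of \(Z_1\) by at most \(2\tau_v\). The other operations are Markov kernels applied separately at each instant, so they do not increase these errors. This proves (a).

(b) *Let \(u\) be a prefix of \(\lambda\), and let \(\eta\) be the radius of \(P_u^\chi\). The average of \(Q_\lambda^\chi\) over the keys of the nodes after \(u\) is within \(\frac12\min(\varepsilon,\eta)\) of \(P_u^\chi\) in the metric dist.*

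Just before a sign is written in \(B_v\), the digits there are independent fair bits, and the law does not depend on \(\chi_v\). By Lemma 3, the writing averaged over \(\chi_v\) moves the law by at most \(\sum_\ell2^{-\ell}\ell^22^{-|B_v|}\le\tau_v\). A passage to a regular law moves it by at most a further \(\tau_v\). Undo the operations from the last to the first, using convexity. The total distance is at most \(\sum_{v>u}2\tau_v\), which proves (b).

By convexity, (b) also holds for mixtures over leaves \(\lambda\) below \(u\). By (a) and (3.6), every such mixture has Bayes error within \(2\varepsilon\) of \(L_k\).

From now on, \(n\) is large and belongs to a subsequence along which \(\gamma_n\to\gamma\). Along it \(m_n\to\infty\). Define

\[
g_\lambda(s_1,\dots,s_K)=E\,f_n(Z_1,\dots,Z_n;X').
\]

Here all keys are random. Given the keys, the training data have law \(Q_\lambda^\chi\), and \(X'\) is an independent \(\lambda\)-pattern with signs \((s_1,\dots,s_K)\). Let \(g\) be the average of \(g_\lambda\) over all leaves.

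*Step 3. All signs are honest.* Fix \(\lambda\) and the keys of the nodes up to \(\lambda\). Let \(W\) be the average of \(Q_\lambda^\chi\) over the later keys. By (b) and (3.7),

\[
R_n(W)\le\psi(0)+\omega+\varepsilon .
\]

Since \(P_\lambda^\chi\in\mathcal D\) and \(m_n\to\infty\), under \(Q_\lambda^\chi\) the test pair and the training data are independent up to total variation \(\varepsilon\). Average over the remaining keys and over \(\lambda\), and use (a). We obtain

\[
r_K(g)\le\psi(0)+\omega+3\varepsilon. \tag{3.11}
\]

*Step 4. Only \(k<K\) signs are honest.* Fix a node \(u\) of length \(k\) and the keys of the nodes up to \(u\). Define a law \(W\in\mathcal S\) as follows.

- Draw the keys \(\chi_v\), \(v>u\), at random, once for the whole sequence.
- Cut time into segments of length \(T=n+m_n\), marked cyclically \(J,J-1,\dots,1,J,J-1,\dots\). Choose the phase uniformly from its \(JT\) possible values.
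- In a segment marked \(j\), the keys in force are \(\chi_v\) for \(v\le u\), and \((-1)^j\chi_v\) for \(v>u\).
- For each segment marked \(j\), independently choose a uniform leaf \(\lambda\) having the prefix \(uj\). Fill the segment with an independent sequence whose law is \(Q_\lambda\) with the keys in force.

The law \(W\) is stationary, since \(J\) is even and the phase is uniform.

A window of length \(\ell\) meets two or more segments with probability at most \(\ell/T\). The negative of a random key is again a random key. Hence \(W\) is within \(2/T\) of a mixture of the kind considered after (b), and it has the same one-dimensional law as that mixture. For large \(n\), (3.7) at \(P_u^\chi\) therefore gives

\[
R_n(W)\le\psi(L_k)+\omega+\varepsilon. \tag{3.12}
\]

We now bound \(R_n(W)\) from below, averaging also over \(u\) and the keys fixed above. For each \(j\ge2\), consider the event that instants \(1,\dots,n\) lie in one segment marked \(j\) and instant \(n+m_n\) lies in the next segment. This event has probability \(\gamma_n/J\).

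On this event, let \(\lambda\) and \(\lambda'\) be the leaves of the two segments. Let \(\chi'\) be the keys in force in the first. They are distributed as independent random keys. Given the keys and the leaves, the training data have law \(Q_\lambda^{\chi'}\), and the test pair is independent of them.

By (a), at a cost \(\varepsilon\) we may take the test pattern to be a \(\lambda'\)-pattern with signs \((S_1,\dots,S_K)\) and category \(\Theta\), written with the keys of the second segment. Since \(\lambda'\) has the prefix \(u(j-1)\), it precedes the node \(uj\). In terms of \(\chi'\), the test pattern is thus as follows.

- On the path of \(u\), it carries \(S_1,\dots,S_k\).
- On the rest of the path of \(\lambda\), and at all nodes after \(\lambda\), it carries \(-\Theta\). Indeed, these nodes come after \(\lambda'\), and their keys have been negated.
- Every other node at which it carries a sign precedes \(\lambda\) and lies off the path of \(\lambda\). The training data do not depend on the keys of these nodes. After averaging over those keys, the corresponding digits are independent fair bits, by Lemma 3.

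So the test pattern is a \(\lambda\)-pattern with signs \((S_1,\dots,S_k,-\Theta,\dots,-\Theta)\). Given \(\lambda\), the probability of misclassification on this event is at least \(r_k(g_\lambda)-\varepsilon\).

The leaves left out by the restriction \(j\ge2\) form a fraction \(1/J\) of all leaves. Also \(r_k\) is affine and takes values in \([0,1]\). Hence (3.12) yields

\[
\gamma_n\big(r_k(g)-J^{-1}-\varepsilon\big)\le\psi(L_k)+\omega+\varepsilon. \tag{3.13}
\]

*Step 5. Conclusion.* We have \(a_k=1-\{2(1-L_k)\}^{-1}\), so that \(\frac12-a_0=b/\{2(1-b)\}\). The same function \(g\) occurs in (3.11) and in all the inequalities (3.13). Lemma 4 therefore gives

\[
\frac{\gamma_nb}{2(1-b)}\le\sum_{k=0}^{K-1}(a_{k+1}-a_k)\psi(L_k)+\frac{\gamma_n}2\psi(0)+\omega+3\varepsilon+J^{-1}.
\]

Let \(n\to\infty\) along the subsequence, then \(\varepsilon\to0\) and \(J\to\infty\), and finally \(K\to\infty\). The sum tends to \(\frac12\int_0^b\psi(L)(1-L)^{-2}dL\), and (3.10) follows. ∎

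Combining the four theorems, we obtain the results announced in § 1.

**THEOREM 5.** *For the class of laws satisfying Assumptions 1 and 2, the following hold.*

(i) *The function \(\psi(L)=L\) is attainable if and only if \(m_n=o(n)\).*

(ii) *If \(\gamma=0\), then \(\Delta=0\). If \(\gamma>0\), then*

\[
\frac\gamma4\ \le\ \frac{\log(1+\gamma)-\gamma(1-\gamma)}{2\gamma}\ \le\ \Delta\ \le\ \min\Big\{3\gamma,\ \frac{\log2}2\Big\}. \tag{3.14}
\]

(iii) *If \(\gamma=1\), a continuous nondecreasing \(\psi:[0,\frac12]\to[0,1]\) is attainable if and only if (1.1) holds. Moreover \(\Delta=\frac12\log2\), and the infimum in (2.3) is attained.*

(iv) *If \(\gamma>0\), no continuous \(\psi\) with \(\psi(0)=0\) is attainable.*

*All these statements remain true when Assumption 3 is added.*

**PROOF.** Let \(\gamma>0\), and suppose that \(\psi(L)=L+D\) is attainable. With \(z=b/(1-b)\), inequality (3.10) reads

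\[
D(\gamma+z)\ge\log(1+z)-(1-\gamma)z .
\]

Taking \(z=\gamma\), and using \(\log(1+\gamma)\ge\gamma-\gamma^2/2\), gives the lower bounds in (3.14).

The function \(L+\frac12\log2\) satisfies (1.1) with equality. So \(\Delta\le\frac12\log2\) by Theorem 3. Theorem 2 gives \(\Delta\le3\gamma\) for \(\gamma\le\frac13\), and for larger \(\gamma\) this bound is trivial.

If \(\gamma=0\), Theorem 1 applies, and \(\Delta\ge0\) because \(R_n\ge L^*\) for independent sequences. This proves (i) and (ii).

Statement (iii) follows from Theorem 3, Theorem 4 with \(b=\frac12\), and (3.14).

For (iv), if \(\psi\) is continuous and \(\psi(0)=0\), the left side of (3.10) is \(o(b)\) as \(b\to0\), whereas the right side is at least \(\gamma b\).

The last assertion holds because Theorem 4 uses only laws satisfying Assumption 3. ∎

**REMARK.** The optimal rule in (iii) is short to state. With probability \(1-\log2\), toss a fair coin. Otherwise draw \(\theta\in[0,\frac12]\) with density proportional to \(1/(1-\theta)\), and use the first classifier in the list whose training error is at most \(\theta\).

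## § 4. Examples.

**EXAMPLE 1 (how often to retrain).** Let \(n_1<n_2<\cdots\) be fixed retraining instants. For \(n_i<t\le n_{i+1}\), the pattern \(X_t\) must be classified using only \(Z_1,\dots,Z_{n_i}\), by a rule that may depend on \(t\). Then asymptotic error at most \(L^*\), for every stationary ergodic sequence, is possible if and only if

\[
n_{i+1}/n_i\to1. \tag{4.1}
\]

If (4.1) holds, apply (3.3) with \(n=n_i\) and horizon \(t-n_i\).

Conversely, put \(m_{n_i}=n_{i+1}-n_i\), and \(m_n=1\) for all other \(n\). Use the given scheme at the sample sizes \(n_i\), and Algorithm 1 at the others. Algorithm 1 contributes no asymptotic excess. Hence the lower bound in (3.14) applies to the given scheme, with \(\gamma=1-\liminf n_i/n_{i+1}\).

Thus retraining at \(n_i=i^2\) is enough. The doubling schedule \(n_i=2^i\) is not: every method using it has worst-case asymptotic excess at least \(\log\frac32-\frac14>0.15\).

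**EXAMPLE 2 (the setting of [12]).** Let a stationary sequence and the recursive kernel rule satisfy the hypotheses of [12, Theorem 3], and let \(m_n\to\infty\). By Assumption 3 of that paper, the conditional density of \(Z_{n+m_n}\) given \(Z_1,\dots,Z_n\) differs uniformly from the marginal density \(p\) by at most some \(G_n\to0\). The total variation distance between the two laws is then at most

\[
\sum_{\theta=\pm1}\int\min\{G_n,p(x,\theta)\}\,dx\ \longrightarrow\ 0 .
\]

So \(R_n\) differs by \(o(1)\) from the error on an independent pattern, which tends to \(L^*\) by the cited theorem. In that setting the horizon may grow arbitrarily fast. By Theorem 5, with ergodicity alone the condition \(m_n=o(n)\) is necessary for every rule.
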